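\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Teaching and compressing by counting patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be a finite binary concept class of VC-dimension $d$.
Moran, Shpilka, Wigderson and Yehudayoff (2015) proved two theorems with the
common bound $k=O(d2^d\log\log|C|)$: some concept in $C$ has a teaching set of
size $k$, and $C$ has a sample compression scheme that keeps $k$ examples and
$O(k\log k)$ additional bits. We give short counting proofs of both theorems,
with better bounds. The only fact about VC-dimension that we use is the
Sauer-Shelah-Perles Lemma, once in each proof.

For teaching, we show that if a greedy choice of examples fails to isolate a
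concept, then the number of patterns on the chosen points is exponential in the
number of greedy rounds. This gives a teaching set of size $O(d^2\log^2 d)$.

For compression, we list the concepts so that every point changes its label
only a few times along the list. The first concept that fits a sample is then
located, up to a few possibilities, by one point of that sample. Repeating this
step gives a scheme with $k=O(d\log\log|C|)$. The argument needs no dual class,
packing lemma, minimax theorem or probability.
\end{abstract}

\section{Introduction}

Teaching and sample compression are two ways of describing a concept by a few
examples. In both, repeated halving shows that $\log|C|$ examples suffice for a
finite class $C$. Moran, Shpilka, Wigderson and Yehudayoff~\cite{MSWY} showed
that low VC-dimension reduces this to about $\log\log|C|$. They did so by a
recursion that applies Haussler's packing lemma~\cite{Haussler} to the dual
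class, whose VC-dimension is controlled by Assouad's bound~\cite{Assouad}.
Several stronger theorems have been proved since, and we review them below.

This work is about the proofs. We prove both theorems of~\cite{MSWY} at full
strength, using only the fact that a class of low VC-dimension has few patterns
on a small set of points.

\subsection{VC-dimension}

\paragraph{Notation.}
A concept class is a set $C\subseteq\{0,1\}^X$. All classes considered here are
finite, and $C$ is nonempty. The elements of $C|_Y=\{c|_Y:c\in C\}$ are the
\emph{patterns} of $C$ on $Y\subseteq X$. The VC-dimension of $C$ is the largest
size of a set $Y$ that is shattered, meaning that $C|_Y=\{0,1\}^Y$. It does not
grow when we pass to a subclass or restrict the domain. A class of VC-dimension
$0$ has a single concept and needs no examples, so we always take $d\ge1$.
Logarithms are in base two, and $[k]=\{1,\dots,k\}$.

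\paragraph{VC-dimension and patterns.}
We use the following weak form of a classical lemma~\cite{Sauer,Shelah}. Its
standard proof is recalled in Appendix~\ref{app:sauer}.

\begin{theorem}[Sauer-Shelah-Perles]\label{thm:sauer}
A class of VC-dimension at most $d$ has at most $(n+1)^d$ patterns on any set of
$n$ points.
\end{theorem}

\subsection{Teaching}

\paragraph{Teaching sets.}
A set $Z\subseteq X$ is a teaching set for $c$ in $C$ if no other concept of $C$
agrees with $c$ on $Z$~\cite{GK,SM}. The recursive teaching (RT)
dimension~\cite{ZLHZ,DSZ} is the least $k$ such that every nonempty subclass of
$C$ contains a concept with a teaching set of size at most $k$ in that subclass.

\paragraph{Previous results.}
Kuhlmann~\cite{Kuhlmann} settled the case $d=1$. For general VC-dimension $d$,
the first theorem of~\cite{MSWY} provides a concept with a teaching set of size
at most
\begin{equation}\label{eq:old}
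d2^{d+3}\bigl(\log(4e^2)+\log\log|C|\bigr).
\end{equation}
Chen, Cheng and Tang~\cite{CCT} improved this to $d2^{d+1}$, and Hu, Wu, Li and
Wang~\cite{HWLW} to $O(d^2)$. Recent preprints show that the quadratic order is
optimal~\cite{LB1,LB2,HS}. Bounds involving the Littlestone dimension are proved
in~\cite{HS,ZRLstable} by counting paths in query trees.

The shortest earlier proofs that we know, and the closest to ours, are those
of~\cite{CCT,HWLW}. Developing an argument from~\cite{MSWY}, they pass to a
smallest nonempty subclass that is defined by a given number of examples. They
then show that this subclass has fewer patterns than the bound assumed for $C$;
in~\cite{CCT} its VC-dimension drops. Otherwise, a pigeonhole argument finds one
pattern that forces many of the defining examples, and exchanging these examples
for the pattern contradicts minimality.

\paragraph{Our contribution.}
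Section~\ref{sec:teach} proves the following.

\begin{theorem}[Teaching]\label{thm:teach}
Let $C$ be a finite class of VC-dimension at most $d$, and let
$m=\lceil 4d\log(2d)\rceil$. Then some concept in $C$ has a teaching set of size
at most $m(m+1)/2$. This number is $O(d^2\log^2(2d))$, and is at most $33d2^d$.
\end{theorem}

Since $8\log(4e^2)>39$ and $\log\log|C|\ge0$ for $|C|\ge2$, the theorem
implies~\eqref{eq:old} with its stated constants. It applies to all subclasses
of $C$, so it bounds the RT-dimension as well.

We keep the greedy choice of subclasses from the works above, and we end, as
does~\cite{HWLW}, by comparing an exponential with Theorem~\ref{thm:sauer}. What
changes is the analysis in between. It has no pigeonhole step and no exchange of
examples, and it does not track the VC-dimension or the pattern counts of the
subclasses. Minimality directly yields a mistake tree, in the sense of
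Littlestone~\cite{Littlestone}, on the chosen points.

\subsection{Sample compression schemes}

\paragraph{The formal definition.}
The notion is due to Littlestone and Warmuth~\cite{LW}. A sample of $C$ is a pair
$(Y,y)$, where $Y\subseteq X$ is finite and nonempty and $y\in C|_Y$. A
$k$-sample compression scheme with additional information $Q$ is a pair of maps
$\kappa,\rho$ as follows.
\begin{description}
\item[($\kappa$)] The compression map sends each sample $(Y,y)$ to a message
$((Z,y|_Z),q)$, where $Z\subseteq Y$, $|Z|\le k$ and $q\in Q$.
\item[($\rho$)] The reconstruction map sends each message to a function in
$\{0,1\}^X$, and $\rho(\kappa(Y,y))$ agrees with $y$ on $Y$ for every sample.
\end{description}

\paragraph{Previous constructions.}
Floyd and Warmuth~\cite{FW} obtained $k\le\log|C|$ from the halving algorithm.
The second theorem of~\cite{MSWY} gives
\begin{equation}\label{eq:oldcomp}
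k=O(d2^d\log\log|C|),\qquad \log|Q|=O(k\log k),
\end{equation}
where $O(\cdot)$ allows an additive constant. Its scheme rounds the points of $X$
to an approximating set of the dual class, and then follows one of two different
recursions.

Moran and Yehudayoff~\cite{MY} gave schemes of size $2^{O(d)}$. Their proof is
short, but it rests on the minimax theorem, on the sample complexity of PAC
learning, on the $\epsilon$-approximation theorem for the dual class, and on
Assouad's bound. Cai et al.~\cite{Cai} reached $O(d^2\log^2d)$ by combining
minimax, linear programming duality, $\epsilon$-nets, an entropy increment and
multiplicative weights. Zhou, Rong and Lin~\cite{ZRL} obtained
$O(d\log\log|C|)$, in a sharper form and with no additional information, using
packing, minimax and a random decoding table.\footnote{They also report recent
$O(d^2)$ bounds by Huang and Lu, by Huang, and by Li. We know these only from
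the account in~\cite{ZRL}, and have not compared their proofs with ours.}

\paragraph{Our contribution.}
Sections~\ref{sec:order} and~\ref{sec:comp} prove the following.

\begin{theorem}[Compression]\label{thm:comp}
A finite class $C$ of VC-dimension $d$ has a $k$-sample compression scheme with
additional information $Q$, where
\[
k=\bigl\lceil (d+1)\log\bigl(5\log(2|C|)\bigr)\bigr\rceil
\qquad\text{and}\qquad
\log|Q|= k\log k+k+1 .
\]
The reconstruction map ignores the labels of the kept examples, and always
outputs a concept of $C$.
\end{theorem}

Here $k=O(d\log\log|C|)$: this is clear for $|C|\ge4$, and for smaller classes
$d=1$ and $k$ is bounded. So we obtain~\eqref{eq:oldcomp} without the factor
$2^d$.

From~\cite{MSWY} we take the plan of paying one example to replace a class of
size $N$ by a class of size $N^{1-\delta}$. We carry it out with a single kind of
step, which comes from an ordering of the concepts. The existence of this
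ordering (Lemma~\ref{lem:order}) is a weak form of the theorem of
Welzl~\cite{Welzl} and Chazelle and Welzl~\cite{CW} on spanning paths with low
crossing number. That theorem is usually proved by packing and iterative
reweighting, but the weak form follows from the count behind the halving
algorithm~\cite{Littlestone}. Partitioning a class by its patterns on a few
points, and selecting the first consistent concept in a fixed order, are familiar
devices; see for example~\cite{Cai}. We have not seen this proof of the lemma, or
its use for compression, elsewhere.

\subsection{Discussion and open problems}

The larger simplification is in compression, where one greedy partition replaces
all the tools listed above. For teaching, the proof in~\cite{CCT} is already
about as short as ours, and it does not need Theorem~\ref{thm:sauer}. There the
gain is a more direct analysis, which also gives a polynomial bound.

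Neither theorem improves on the best known sizes. In particular, we leave open
the conjecture of Floyd and Warmuth~\cite{FW} that $O(d)$ examples always suffice
for compression. A better version of Lemma~\ref{lem:order} would not be enough.
Indeed, the product of $d$ classes of $s\ge2$ thresholds each has VC-dimension
$d$, and has $N=s^d$ concepts on $d(s-1)$ points. In any ordering of it, some
point changes its label at least $(N-1)/(d(s-1))\ge N^{1-1/d}/d$ times.

\section{Ordering the class}\label{sec:order}

Given an ordering $c_1,\dots,c_N$ of a class $C$ and a point $x\in X$, let
\[
C^x=\{c_1\}\cup\{c_i:\ i\ge2,\ c_i(x)\ne c_{i-1}(x)\}.
\]
If the concepts are the rows of a matrix, then $C^x$ consists of the rows at
which a run of equal entries begins in column $x$. Some ordering makes all these
sets small.

\begin{lemma}\label{lem:order}
A class $C$ of size $N\ge1$ and VC-dimension at most $d$ has an ordering in which
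\[
|C^x|\le 5N^{d/(d+1)}\log(2N)\qquad\text{for all }x\in X.
\]
\end{lemma}

\begin{proof}
Let $t=\lfloor N^{1/(d+1)}\rfloor$ and $M=N\log(2N)/t$. A set $A\subseteq X$
partitions $C$ into \emph{cells}, one for each pattern on $A$. Say that a concept
is \emph{outvoted} at $x$ if at most half of the concepts in its cell have its
value at $x$.

Start with $A=\emptyset$. As long as there is a point at which at least $M$
concepts are outvoted, add one such point to $A$. This shrinks the cell of each
of these concepts to at most half its size, which can happen to a given concept
at most $\log N$ times. Hence $|A|\cdot M\le N\log N<tM$ throughout, and the
process stops with $|A|\le t-1$. By Theorem~\ref{thm:sauer}, there are then at
most $t^d$ cells.

List $C$ cell after cell, in any order, and fix $x\in X$. If $c_i\in C^x$ is not
the first concept of its cell, then $c_{i-1}$ and $c_i$ lie in the same cell and
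differ at $x$, so one of them is outvoted at $x$. Fewer than $M$ concepts are
outvoted at $x$, and each belongs to at most two consecutive pairs. Therefore
\[
|C^x|\le t^d+2M\le N^{d/(d+1)}+4N^{d/(d+1)}\log(2N),
\]
where we used $t\ge\frac12N^{1/(d+1)}$. The lemma follows, as $\log(2N)\ge1$.
\end{proof}

\section{Teaching sets}\label{sec:teach}

We now prove Theorem~\ref{thm:teach}; this does not use
Section~\ref{sec:order}. We restrict the class greedily for $m$ rounds. If more
than one concept survives, we go back through the rounds and find that each of
them doubles the number of patterns that we can exhibit.

For a class $D$ and a set of examples $T\subseteq X\times\{0,1\}$, let $D[T]$ be
the set of concepts in $D$ that agree with all examples in $T$. Say that $T$
\emph{splits} $D$ if $\emptyset\ne D[T]\ne D$.

\begin{proof}[Proof of Theorem~\ref{thm:teach}]
Let $C_{m+1}=C$. For $j=m,m-1,\dots,1$, choose a set $S_j$ of at most $j$
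examples so that
\[
C_j=C_{j+1}[S_j]
\]
is nonempty and as small as possible. Let $Z$ be the set of points that occur in
$S_1,\dots,S_m$, so that $|Z|\le k:=m(m+1)/2$. If $C_1$ consists of one concept,
then $Z$ is a teaching set for it in $C$. Suppose that $|C_1|\ge2$. We use the
following observation, for $j\in[m]$.
\begin{quote}
\emph{If $T$ splits $C_j$ and $|T|\le j$, then there is $z\in Z$ such that both
$T\cup\{(z,0)\}$ and $T\cup\{(z,1)\}$ split $C_{j+1}$.}
\end{quote}
To see this, take $c\in C_j[T]$. The set $T$ was a candidate for $S_j$, so
$|C_{j+1}[T]|\ge|C_j|>|C_j[T]|$. Hence there is $c'\in C_{j+1}[T]$ outside $C_j$.
Since $c$ agrees with $S_j$ and $c'$ does not, they differ at some $z\in Z$. Each
of the two extensions of $T$ at $z$ agrees with exactly one of $c,c'$, and so it
splits $C_{j+1}$.

Some single example splits $C_1$. Starting from it, apply the observation for
$j=1,\dots,m$, each time replacing every current set by its two extensions. We
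end with $2^m$ sets of examples. Each agrees with a concept of $C$, and any two
give opposite labels to some point of $Z$. By Theorem~\ref{thm:sauer},
\begin{equation}\label{eq:contra}
2^m\le \bigl|C|_Z\bigr|\le(k+1)^d .
\end{equation}

It remains to check the numbers. From $2d\le2^d$ we get $m\le4d^2$, and so
$k\le8d^4+2d^2$. Thus $(k+1)^d<(2d)^{4d}\le2^m$, which
contradicts~\eqref{eq:contra}. Finally, $d^3\le2^{d+2}$ for every positive
integer $d$, so $k\le32d2^d+d2^d=33d2^d$.
\end{proof}

\section{Sample compression schemes}\label{sec:comp}

We now prove Theorem~\ref{thm:comp}. The scheme repeats one step $k$ times: it
names a point $x$ of the sample, and replaces the current class $D$ by $D^x$.
The point can always be chosen so that the sample is not lost.

\begin{claim}\label{clm:step}
If $(Y,y)$ is a sample of an ordered class $D$, then it is a sample of $D^x$ for
some $x\in Y$.
\end{claim}

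\begin{proof}
Let $c_i$ be the first concept of $D$ with $c_i|_Y=y$. If $i=1$, any $x\in Y$
will do. Otherwise $c_{i-1}$ disagrees with $y$, and hence with $c_i$, at some
$x\in Y$. Then $c_i\in D^x$.
\end{proof}

Fix in advance a linear order on $X$ and, for every nonempty $D\subseteq C$, an
ordering of $D$ as in Lemma~\ref{lem:order}. Every sequence $x_1,\dots,x_k$ of
points now determines nonempty ordered classes
\begin{equation}\label{eq:chain}
D_0=C,\qquad D_j=(D_{j-1})^{x_j}\quad\text{for }j\in[k].
\end{equation}

\subsection{Compression map}

Given a sample $(Y,y)$, apply Claim~\ref{clm:step} $k$ times. This gives
$x_1,\dots,x_k\in Y$, not necessarily distinct, such that some $h\in D_k$ has
$h|_Y=y$. Let $Z=\{x_1,\dots,x_k\}$. Let $f(j)$ be the position of $x_j$ in $Z$
under the order of $X$, and let $i$ be the position of $h$ in $D_k$. Set
\[
\kappa(Y,y)=\bigl((Z,y|_Z),(f,i)\bigr).
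\]

\subsection{Reconstruction map}

Given $((Z,z),(f,i))$, let $x_j$ be the $f(j)$-th point of $Z$ for each
$j\in[k]$. Form the classes~\eqref{eq:chain}, and output the $i$-th concept of
$D_k$. If some position is out of range, output the first concept of $C$.

\subsection{Correctness}

By construction, $Z\subseteq Y$ and $|Z|\le k$. On input $\kappa(Y,y)$, the
reconstruction map recovers the sequence $x_1,\dots,x_k$ that was used in the
compression. It therefore recovers $D_k$ and outputs $h$, and $h|_Y=y$.

\subsection{The compression size}

The choice of $k$ says that $5\log(2|C|)\le2^{k/(d+1)}$. So
Lemma~\ref{lem:order} gives $|D_j|\le2^{k/(d+1)}|D_{j-1}|^{d/(d+1)}$, that is,
\[
\log|D_j|-k\le\frac{d}{d+1}\bigl(\log|D_{j-1}|-k\bigr).
\]
Iterating, and using $(d/(d+1))^{d+1}\le1/2$, we get
\[
\log|D_k|-k\le\Bigl(\frac{d}{d+1}\Bigr)^{k}\log|C|\le2^{-k/(d+1)}\log|C|<1 .
\]
Hence $(f,i)$ always lies in $Q=[k]^k\times[2^{k+1}]$, and
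$\log|Q|=k\log k+k+1$. Theorem~\ref{thm:comp} follows. \qed

\begin{thebibliography}{99}

\bibitem{Assouad}
P.~Assouad. Densit\'e et dimension.
\emph{Ann. Inst. Fourier} 33(3):233--282, 1983.

\bibitem{Cai}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang and
M.~K.~Warmuth. Near-quadratic sample compression for all VC classes.
arXiv:2611.25011, 2026.

\bibitem{CW}
B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite
VC-dimension. \emph{Discrete Comput. Geom.} 4:467--489, 1989.

\bibitem{CCT}
X.~Chen, Y.~Cheng and B.~Tang. On the recursive teaching dimension of VC classes.
In \emph{NIPS}, pages 2164--2171, 2016.

\bibitem{DSZ}
T.~Doliwa, H.~U.~Simon and S.~Zilles. Recursive teaching dimension, learning
complexity, and maximum classes. In \emph{ALT}, 2010.

\bibitem{FW}
S.~Floyd and M.~K.~Warmuth. Sample compression, learnability, and the
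Vapnik-Chervonenkis dimension. \emph{Machine Learning} 21:269--304, 1995.

\bibitem{GK}
S.~A.~Goldman and M.~J.~Kearns. On the complexity of teaching.
\emph{J. Comput. Syst. Sci.} 50(1):20--31, 1995.

\bibitem{HS}
S.~Hanneke and A.~Shaeiri. Refuting the RTD, NCTD, and stable sample compression
conjectures. arXiv:2612.23478, 2026.

\bibitem{Haussler}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with
bounded Vapnik-Chervonenkis dimension.
\emph{J. Combin. Theory Ser. A} 69(2):217--232, 1995.

\bibitem{HWLW}
L.~Hu, R.~Wu, T.~Li and L.~Wang. Quadratic upper bound for recursive teaching
dimension of finite VC classes. In \emph{COLT}, 2017. arXiv:1702.05677.

\bibitem{Kuhlmann}
C.~Kuhlmann. On teaching and learning intersection-closed concept classes.
In \emph{EuroCOLT}, 1999.

\bibitem{Littlestone}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new
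linear-threshold algorithm. \emph{Machine Learning} 2:285--318, 1988.

\bibitem{LW}
N.~Littlestone and M.~K.~Warmuth. Relating data compression and learnability.
Manuscript, 1986.

\bibitem{MSWY}
S.~Moran, A.~Shpilka, A.~Wigderson and A.~Yehudayoff. Teaching and compressing
for low VC-dimension. arXiv:1502.06187, 2015.

\bibitem{MY}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes.
\emph{J. ACM} 63(3), 2016. arXiv:1503.06960.

\bibitem{Sauer}
N.~Sauer. On the density of families of sets.
\emph{J. Combin. Theory Ser. A} 13:145--147, 1972.

\bibitem{Shelah}
S.~Shelah. A combinatorial problem; stability and order for models and theories
in infinitary languages. \emph{Pacific J. Math.} 41:247--261, 1972.

\bibitem{SM}
A.~Shinohara and S.~Miyano. Teachability in computational learning.
\emph{New Generation Computing} 8:337--347, 1991.

\bibitem{Welzl}
E.~Welzl. Partition trees for triangle counting and other range searching
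problems. In \emph{SoCG}, pages 23--33, 1988.

\bibitem{ZRL}
J.~Zhou, H.~Rong and C.~Lin. Length-sensitive sample compression for finite VC
classes. arXiv:2612.25653, 2026.

\bibitem{ZRLstable}
J.~Zhou, H.~Rong and C.~Lin. Stable sample compression and recursive teaching at
finite Littlestone dimension. arXiv:2612.25536, 2026.

\bibitem{ZLHZ}
S.~Zilles, S.~Lange, R.~Holte and M.~Zinkevich. Models of cooperative teaching
and learning. \emph{J. Mach. Learn. Res.} 12:349--384, 2011.

\bibitem{LB1}
Quadratic lower bound for recursive teaching dimension of finite VC classes.
Preprint, arXiv:2612.20212, 2026.

\bibitem{LB2}
Quadratic lower bounds for recursive teaching, no-clash teaching and stable
sample compression. Preprint, arXiv:2612.21318, 2026.

\end{thebibliography}

\appendix

\section{Counting patterns}\label{app:sauer}

For completeness we include the usual induction.

\begin{proof}[Proof of Theorem~\ref{thm:sauer}]
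Let $P\subseteq\{0,1\}^n$ be the set of patterns; its VC-dimension is at most
$d$. If $n=0$ or $d=0$ then $|P|\le1$. Otherwise, let $U$ be the set of strings
in $\{0,1\}^{n-1}$ that have an extension in $P$, and let $I$ be the set of those
that have two. The VC-dimension of $U$ is at most $d$. A set shattered by $I$,
together with the last coordinate, is shattered by $P$, so $I$ is empty or has
VC-dimension at most $d-1$. By induction on $n$,
\[
|P|=|U|+|I|\le n^d+n^{d-1}\le(n+1)^d. \qedhere
\]
\end{proof}

\end{document}
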